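# Exact sensitivity of the Kaplan–Meier weights and private censored regression with ℓ₁-norm regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far $k$ outliers can move the Kaplan–Meier weights on which Stute's censored regression estimator is built. One outlier can alter every nonzero weight. We show that the weights are nevertheless as stable as if they were fixed: $k$ outliers take away at most the sum of the $k$ largest weights. This remains true after any increasing concave transformation of the weights, and the bound is attained on every sample. We use it to construct an $\ell_1$-penalized Stute estimator which solves a convex program and is $\varepsilon$-differentially private. Its rate of convergence is minimax optimal jointly in $n$, $k$ and $\varepsilon$, with no logarithmic loss, however heavy the censoring tail. In the Koziol–Green model with $q$ finite moments, robustness and privacy together cost $\{(k+1/\varepsilon)/n\}^{\pi_{uc}(1-1/q)}$, where $\pi_{uc}$ is the probability of being uncensored. When this cost is $o(n^{-1/2})$, the estimator is asymptotically equivalent to Stute's estimator computed on the clean data.

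## 1. Introduction

We study the linear model
$$T_i=X_i^\top\beta+\xi_i,\qquad \mathbb E[X_i\xi_i]=0,\qquad i=1,\dots,n, \tag{1}$$
where $\beta\in\mathbb R^p$, $p$ is fixed, and $T_i$ is right censored by $C_i$. The clean sample $\tilde S$ consists of the records $(X_i,Y_i,1_{\{T_i\le C_i\}})$, where $Y_i=\min(T_i,C_i)$. The statistician receives a sample $S$ in which at most $k$ records have been replaced, in a way that may depend on all of $\tilde S$. This covers the mean-shift model of Beyhum and Van Keilegom [3], in which a sparse vector $\alpha$ is added to the responses before censoring.

Stute's estimator [24] is least squares weighted by the jumps $w_i$ of the Kaplan–Meier estimator, and [3] makes it robust with an $\ell_1$ penalty. The difficulty specific to censoring is that an outlier also changes the weights of the clean records. The proof of Lemma B.3 in [3] controls this through the bound
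$$\|w-\tilde w\|_1\le 3k(\|w\|_\infty+\|\tilde w\|_\infty)+k(1+\log n)\|\tilde w\|_\infty, \tag{2}$$
where $\tilde w$ denotes the weights of $\tilde S$. How much does this indirect effect really add to the damage that $k$ outliers can do?

We prove that, in the worst case, it adds nothing. The result is a majorization inequality valid for every sample. It gives the exact total variation sensitivity of the Kaplan–Meier estimator, and the exact breakdown point of the estimator of [3] in the location model.

It also allows us to require more than robustness. A randomized estimator is *$\varepsilon$-differentially private* [7] if replacing one record, in any sample, multiplies the probability of any event by at most $e^\varepsilon$. Stute's estimator looks ill-suited to this requirement, because one record can carry all the weight. We show that a modification of the penalized criterion of [3] meets it, and that no private estimator converges faster.

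**Related literature.** The influence function of the Kaplan–Meier estimator is derived in [19]. It is observed in [21] that outliers can inherit the mass of all the censored records, which gives breakdown bounds in terms of the number of such records. The finite sample bound closest to ours is (2). In [18], the $\ell_1$ sensitivity of the Kaplan–Meier masses is found to be $2/n$ without censoring, and the search for a usable bound under censoring is left open. Theorem 2.1 gives the exact value on each sample.

A second strand concerns private survival analysis. Counts on a time grid are perturbed in [10, 18], and tests are studied in [13]. Hung and Yu [12] obtain minimax rates, up to logarithmic factors, for the cumulative hazard and the Cox model under approximate federated privacy. They assume that the probability of being at risk is bounded away from zero, and censoring then leaves the order of the privacy cost unchanged. We let this probability vanish and find that censoring changes the exponent. We know of no earlier minimax result for private censored linear regression.

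Several of our tools are borrowed. The link between robustness and privacy is developed in [6, 1, 11], and privacy at no asymptotic cost in [23]. We combine objective perturbation [5] with polynomially tailed noise scaled to a smooth bound on the sensitivity [17]. The modified weights of Section 3 are those of the Bayes estimator of [26] when the prior mass is sent to infinity. The equivalence between the mean-shift lasso and Huber's loss can be found in [22].

**Outline.** Section 2 contains the sensitivity results. Section 3 introduces the estimator and states its properties, and Section 4 explains how to compute it. The proofs are collected in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. Huber's score is $\psi_\lambda(r)=(r\wedge\lambda)\vee(-\lambda)$. The total variation distance is $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

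## 2. Sensitivity results

### 2.1. Deterministic framework

A sample is a list $S=\{(x_i,y_i,\delta_i)\}_{i=1}^n$ of elements of $\mathbb R^p\times\mathbb R\times\{0,1\}$. Records are ranked by increasing $y_i$. Ties are broken by placing uncensored records first, and then by index. The record of rank $i$ has weight
$$w_{(i)}=\frac{\delta_{(i)}}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{(j)}}=\frac{\delta_{(i)}}{n}\prod_{j<i}\Big(\frac{n-j+1}{n-j}\Big)^{1-\delta_{(j)}}. \tag{3}$$
The second expression shows that the nonzero weights are at least $1/n$ and are nondecreasing in the rank.

Let $w_i$ be the weight of the record with index $i$, and let $w_{[1]}\le\dots\le w_{[n]}$ be the sorted weights. Define
$$\rho_k=1-\sum_{j\le n-k}w_{[j]}.$$
This is the sum of the $k$ largest weights and of the unassigned mass $\rho_0$. Without ties, it is the height of the Kaplan–Meier curve just before its $k$th last jump.

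### 2.2. Main inequality

**Theorem 2.1.** *Let $S$ and $S'$ agree outside a set $O$ of $k$ indices, and let $w,w'$ be their weights. For every continuous, nondecreasing and concave $h:[0,1]\to\mathbb R$,*
$$\sum_{i\notin O}h(w_i\wedge w_i')\ \ge\ \sum_{j\le n-k}h(w_{[j]}). \tag{4}$$
*For every $S$ and $k\le n$, there are $O$ and $S'$ for which equality holds for all $h$.*

The right-hand side is what would remain if the weights were constants attached to the records and the $k$ heaviest records were deleted. When $h(0)=0$, applying (4) to both samples gives
$$\sum_{i\notin O}|h(w_i)-h(w_i')|+\sum_{i\in O}\{h(w_i)+h(w_i')\}\le\sum_{j>n-k}\{h(w_{[j]})+h(w'_{[j]})\}. \tag{5}$$

### 2.3. Three consequences

First take $h(w)=w$. Then (5) improves on (2), and there is also an exact formula which involves only one of the two samples. Let $\widehat F_S$ put mass $w_i$ at $(x_i,y_i)$ and mass $\rho_0$ at an extra point.

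**Corollary 2.1.** *For $1\le k\le n$, the maximum of $d_{TV}(\widehat F_S,\widehat F_{S'})$ over all $S'$ obtained by replacing $k$ records of $S$ equals $\rho_k$.*

Next take $h(w)=\sqrt w$, which is the scaling of the penalty in [3].

**Corollary 2.2.** *Fix $\lambda>0$ and $1\le k\le n$. Consider the estimator of [3] in the location model, that is, the $b$-component of a minimizer of*
$$\sum_iw_i(y_i-b-a_i)^2+\lambda\sum_i\sqrt{w_i}\,|a_i|.$$
*Its values remain bounded over all replacements of $k$ pairs $(y_i,\delta_i)$ if and only if*
$$\sqrt{k\rho_k}<\sum_{j\le n-k}\sqrt{w_{[j]}}.$$

Finally, take $h(w)=w\wedge c$. By (5), one replacement moves the truncated weights by at most $2c$ in $\ell_1$-norm, which is the bound one would have if the censoring distribution were known. Any private method for complete data can therefore be run on censored data.

**Corollary 2.3.** *Let $\mathcal A$ be an algorithm on finite multisets of pairs $(x,y)$ which is $\varepsilon$-differentially private with respect to adding or deleting one pair. Fix $c>0$. Keep each $(x_i,y_i)$ independently with probability $(w_i/c)\wedge1$, and apply $\mathcal A$ to the pairs kept. This procedure is $2(e^\varepsilon-1)$-differentially private as a function of $S$.*

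Subsampling is a standard device in privacy [14]. Here the sampling probabilities depend on the whole sample, and yet no private estimate of the censoring distribution is needed. This matters because an arbitrary distribution function on the real line cannot be estimated privately with uniform accuracy [4].

## 3. Estimation results

### 3.1. Main estimator

From now on, all records satisfy $\|x_i\|\le1$. For outliers, this can be enforced by projection on the unit ball.

Fix an integer $m\ge1$. Let $v_i$ be the weights obtained by replacing $n$ with $n+m$ in (3), and let $\widehat\rho=1-\sum_iv_i$. Equivalently, we append $m$ fictitious uncensored records at $+\infty$, and $\widehat\rho\ge m/(n+m)$ is their total weight.

Draw $Z\in\mathbb R^p$, independently of the data, with density proportional to $(1+\|z\|)^{-2p}$. For a penalty level $\lambda>0$, define
$$(\widehat\beta,\widehat\alpha)\in\operatorname*{arg\,min}_{b\in\mathbb R^p,\,a\in\mathbb R^n}\ \sum_{i=1}^nv_i\big\{(y_i-x_i^\top b-a_i)^2+2\lambda|a_i|\big\}+\widehat\rho\,\|b-\lambda Z\|^2+(\|b\|-\lambda)_+^2. \tag{6}$$
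Only $\widehat\beta$ is released. The last term vanishes when $\|b\|\le\lambda$ and serves only to guarantee privacy.

The idea behind (6) is as follows. The fictitious records are the heaviest ones, so by Theorem 2.1 a replacement moves a mass of at most $\widehat\rho/m$. In particular, it changes $\widehat\rho$ itself by a factor of at most $1+1/m$. Hence $\widehat\rho$ both measures the sensitivity of the sample and is stable enough to serve as the noise level.

### 3.2. Finite sample results

The two theorems of this subsection need no probabilistic assumption on the data.

**Theorem 3.1.** *The estimator $\widehat\beta$ is unique and $(10p/m)$-differentially private.*

Let $\tilde w_i$ and $\tilde\rho_j$ be computed on the clean sample. Let $\widehat\beta^s$ minimize $\sum_i\tilde w_i(Y_i-X_i^\top b)^2$, and put $\tilde\xi_i=Y_i-X_i^\top\widehat\beta^s$. Thus $\widehat\beta^s$ is Stute's estimator with neither outliers nor privacy. Denote by $\kappa$ the smallest eigenvalue of $\sum_i\tilde w_iX_iX_i^\top1_{\{|\tilde\xi_i|\le\lambda/2\}}$, and let
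$$D=\sum_i\tilde w_i(|\tilde\xi_i|-\lambda)_++\lambda\,\tilde\rho_{k+m}\,(2+\|Z\|).$$

**Theorem 3.2.** *If $\|\widehat\beta^s\|\le\lambda/2$ and $D<\kappa\lambda/2$, then $\|\widehat\beta-\widehat\beta^s\|\le D/\kappa$ for every $S$ which differs from $\tilde S$ in at most $k$ records.*

In this bound, privacy has the effect of $m$ additional outliers.

### 3.3. Assumptions

Fix $q>2$, $K\ge1$, $\kappa_0\in(0,1/p]$ and a continuous nondecreasing function $g:(0,1]\to(0,1]$. Write $\bar F(t)=\mathbb P(T_1>t)$ and $\bar G(t)=\mathbb P(C_1>t)$. The value $C_1=+\infty$ is allowed.

**Assumption 3.1.** *Model (1) holds, and:*

*(i) the triples $(X_i,\xi_i,C_i)$ are i.i.d., and $C_i$ is independent of $(X_i,\xi_i)$;*

*(ii) $\|X_i\|\le1$, $\Sigma_X=\mathbb E[X_iX_i^\top]\succeq\kappa_0I_p$, $\|\beta\|\le K$ and $\mathbb E|\xi_i|^q\le K^q$;*

*(iii) $\bar F$ and $\bar G$ are continuous on $\mathbb R$, and $\bar G(t)\ge g(\bar F(t))$ whenever $\bar F(t)>0$.*

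Let $\mathcal P$ be the set of these distributions. Condition (iii) only quantifies sufficient follow-up: every continuous pair with $\bar G(T_1)>0$ almost surely satisfies it for some $g$.

For $0<u\le g(1)$, let $\omega(u)$ be the solution of
$$\omega\,g(\omega)=u.$$
When $\bar G=g(\bar F)$, this is the probability that $T_1$ exceeds the time at which a fraction $u$ of the population is still at risk. The function $\omega$ is increasing, tends to $0$ at $0$, and satisfies $\omega(cu)\le c\,\omega(u)$ for $c\ge1$.

Let $k\ge0$ and $\varepsilon\in(0,1]$ depend on $n$, and set
$$u_n=\frac{k+1/\varepsilon}{n},\qquad \sigma_n=\Big(\int_0^1g\big(s\vee\omega(1/n)\big)^{-\frac q{q-2}}ds\Big)^{\frac{q-2}{2q}},\qquad r_n=\frac{\sigma_n}{\sqrt n}+\omega(u_n)^{1-1/q}.$$

**Example 1.** Suppose that $g$ is constant, as when follow-up extends beyond the support of $T_1$. Then $r_n\asymp n^{-1/2}+u_n^{1-1/q}$. For $k=0$, this is the rate for the private estimation of a mean from uncensored data [2].

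**Example 2.** In the Koziol–Green model, $\bar G=g(\bar F)$ with $g(s)=s^{(1-\pi_{uc})/\pi_{uc}}$, so that $\omega(u)=u^{\pi_{uc}}$. With $\gamma=\pi_{uc}(1-1/q)$, we obtain
$$r_n\asymp\frac1{\sqrt n}+\Big(\frac{k+1/\varepsilon}{n}\Big)^{\gamma}.$$
The only exception is $\gamma=1/2$, where the first term is multiplied by $(\log n)^{1/2-1/q}$.

### 3.4. Convergence results

We take $m=\lceil10p/\varepsilon\rceil$, so that $\widehat\beta$ is $\varepsilon$-differentially private.

**Theorem 3.3.** *Let $u_n\to0$ and $\lambda=\omega(u_n)^{-1/q}$. Uniformly over $\mathcal P$ and over all ways of replacing at most $k$ records,*
$$\|\widehat\beta-\widehat\beta^s\|=O_P\big(\omega(u_n)^{1-1/q}\big)\qquad\text{and}\qquad\|\widehat\beta-\beta\|=O_P(r_n).$$

This rate cannot be improved, for any $g$.

**Theorem 3.4.** *Let $u_n\le g(1)$. For every $\varepsilon$-differentially private estimator $\check\beta$, there are a distribution in $\mathcal P$ and a way of replacing at most $k$ records such that*
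$$\mathbb P\Big(\|\check\beta-\beta\|\ge\frac{r_n}{64(q+1)}\Big)\ge\frac38.$$
*If $k\ge1/\varepsilon$, the conclusion holds for all estimators, private or not. If $k<1/\varepsilon$, it holds without replacing any record.*

The outliers used when $k\ge1/\varepsilon$ depend on the censoring times. We therefore make no claim of optimality in $k$ for the smaller model of [3], in which they do not.

The last result gives conditions under which robustness and privacy are both free. Its penalty level requires no knowledge of the censoring distribution.

**Theorem 3.5.** *Fix a distribution in $\mathcal P$ and let $\lambda=n^{1/(2q-2)}$. If $\sqrt n\,\omega(u_n)^{1-1/q}\to0$, then*
$$\sqrt n(\widehat\beta-\widehat\beta^s)=o_P(1).$$

Hence $\widehat\beta$ is asymptotically normal with Stute's variance whenever $\widehat\beta^s$ is, for instance under the conditions of [25].

In Example 2, the requirement reads $k+1/\varepsilon=o(n^{1-1/(2\gamma)})$. If all moments are finite, any exponent below $1-1/(2\pi_{uc})$ is allowed, whereas condition (B) of [3] requires an exponent below $\pi_{uc}-1/2$. For the two values $\pi_{uc}=7/8$ and $3/4$ considered there, the exponents $3/8$ and $1/4$ become $3/7$ and $1/3$. In addition, the outliers may now be arbitrary and the estimator is private.

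## 4. Computation

To simulate $Z$, multiply a uniform direction by the ratio of two independent Gamma$(p,1)$ variables.

For given $b$, the criterion (6) is minimized in $a$ by soft-thresholding the residuals at $\lambda$. The profiled criterion is strongly convex, with gradient $2\{V(b)-\lambda\widehat\rho Z\}$, where
$$V(b)=-\sum_iv_ix_i\psi_\lambda(y_i-x_i^\top b)+\widehat\rho\,b+e(b),\qquad e(b)=(\|b\|-\lambda)_+\frac b{\|b\|}, \tag{7}$$
and $e(0)=0$. The map $V$ is Lipschitz. Its Jacobian $A(b)$ exists almost everywhere, is symmetric, and satisfies $\widehat\rho I_p\preceq A(b)\preceq2I_p$. Therefore the iteration
$$b^{(t+1)}=b^{(t)}-\tfrac12\{V(b^{(t)})-\lambda\widehat\rho Z\}$$
converges geometrically to $\widehat\beta$. After one initial sort, each step takes $O(np)$ operations. Theorem 3.1 concerns the exact minimizer.

## Appendix A: Proofs of the sensitivity results

### A.1. Proof of Theorem 2.1

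Let $S^*$ be obtained from $S$ by making the records in $O$ uncensored and placing them after all the others. Let $w^*$ be its weights.

*Step 1: reduction to $S^*$.* Take $i\notin O$. Every censored record which precedes $i$ in $S^*$ also precedes it in $S$, and its rank in $S^*$ is at most its rank in $S$. The factor $(n-j+1)/(n-j)$ exceeds $1$ and increases with $j$. The second expression in (3) therefore gives $w_i^*\le w_i$.

The records outside $O$ have the same relative order in $S'$, so the same argument gives $w^*_i\le w_i'$. It is thus enough to prove (4) with $w_i^*$ in place of $w_i\wedge w_i'$.

*Step 2: comparison of ranks.* Let $\nu_1<\dots<\nu_d$ be the ranks of the uncensored records of $S$. Suppose that $O$ contains $k_0$ censored and $k_1$ uncensored records of $S$. Let $\nu^*_1<\dots<\nu^*_{d-k_1}$ be the ranks in $S^*$ of the uncensored records outside $O$. We claim that
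$$\nu^*_{l+k_0}\ge\nu_l,\qquad1\le l\le d-k. \tag{8}$$

In $S$, the $(l+k_0)$th uncensored record outside $O$ does not come before the $l$th uncensored record. It is therefore preceded by at least $\nu_l-l$ censored records, of which at least $\nu_l-l-k_0$ lie outside $O$. Its rank in $S^*$ is thus at least $(l+k_0)+(\nu_l-l-k_0)=\nu_l$.

*Step 3: partial sums.* By the first expression in (3), the first $l$ nonzero weights of $S$ sum to
$$1-\prod_{j\le l}\Big(1-\frac1{n+1-\nu_j}\Big).$$
The same formula holds for $S^*$. Dropping the first $k_0$ factors and using (8), we see that the first $l+k_0$ nonzero weights of $S^*$ sum to at least this amount.

Let $z_1\le\dots\le z_{n-k}$ be the sorted values of $(w^*_i)_{i\notin O}$. This vector has $n-d-k_0$ zeros, while $w$ has $n-d$. For $J=n-d+l$, we have thus shown that
$$\sum_{j\le J}z_j\ge\sum_{j\le J}w_{[j]}. \tag{9}$$
For $J\le n-d$ the right-hand side vanishes. Hence (9) holds for all $J\le n-k$.

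*Step 4: conclusion.* We use the classical argument for weak majorization [15]. If $h$ is differentiable, then
$$\sum_{j\le n-k}\{h(z_j)-h(w_{[j]})\}\ge\sum_{j\le n-k}h'(z_j)(z_j-w_{[j]})\ge0.$$
The last inequality follows from (9) by Abel summation, because $h'(z_j)$ is nonnegative and nonincreasing in $j$. The general case follows by uniform approximation.

For equality, let $O$ consist of the last $k$ uncensored records, completed with censored ones if $d<k$, and take $S'=S^*$. The records outside $O$ keep their weights, and these are the $n-k$ smallest. Note also that each record in $O$ receives weight $\rho_k/k$. ∎

### A.2. Proofs of the corollaries

**Proof of Corollary 2.1.** By (4), the two probability measures share a mass of at least $1-\rho_k$. The extremal sample of Step 4 puts mass $\rho_k$ on points which $\widehat F_S$ does not charge. ∎

**Proof of Corollary 2.2.** On a sample $S'$, the profiled criterion is convex, with derivative
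$$-2\sum_i\sqrt{w_i'}\,\psi_{\lambda/2}\big(\sqrt{w_i'}(y_i'-b)\big).$$
Theorem 2.1 and the Cauchy–Schwarz inequality give
$$\sum_{i\notin O}\sqrt{w_i'}\ge\sum_{j\le n-k}\sqrt{w_{[j]}},\qquad\sum_{i\in O}\sqrt{w_i'}\le\Big(k\sum_{i\in O}w_i'\Big)^{1/2}\le\sqrt{k\rho_k}.$$
If $|b|>\max_i|y_i|+\lambda\sqrt n/2$, all the nonzero terms with $i\notin O$ are saturated and have the same sign. Under the stated inequality they dominate the other terms, so $b$ is not a minimizer.

Conversely, suppose that the inequality fails. Take the extremal sample of Step 4 with $y_i'=M$ for $i\in O$. For large $M$, the derivative at $M/2$ equals $\lambda(\sum_{j\le n-k}\sqrt{w_{[j]}}-\sqrt{k\rho_k})\le0$. Hence some minimizer is at least $M/2$. ∎

**Proof of Corollary 2.3.** Let $S$ and $S'$ differ in one record. List the $n+1$ records involved, and let $\theta,\theta'\in[0,1]^{n+1}$ be their probabilities of being kept, an absent record having probability $0$. By (5) with $h(w)=(w/c)\wedge1$, we have $\|\theta-\theta'\|_1\le2$.

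Let $P(\theta)$ be the probability of a given event for the output. In each coordinate, $P(\theta)=(1-\theta_i)P_0+\theta_iP_1$, where $P_0$ and $P_1$ are within a factor $e^\varepsilon$ of each other. Hence
$$|\partial_iP|\le(e^\varepsilon-1)(P_0\wedge P_1)\le(e^\varepsilon-1)P.$$
Grönwall's inequality along the segment from $\theta$ to $\theta'$ gives the result. ∎

## Appendix B: Bounds on the weights of the clean sample

Assumption 3.1 holds throughout this appendix, and all $O_P$ bounds are uniform over $\mathcal P$. Almost surely there are no ties.

Let $\widehat S$ be the Kaplan–Meier survival function of $\tilde S$ and let $R(s)=\#\{i:Y_i\ge s\}$. For $s\le Y_{(n)}$, put $W(s)=\widehat S(s-)/R(s)$. By (3), $W$ starts at $1/n$ and is multiplied by $R/(R-1)$ just after each censored observation. An uncensored record has weight $W(Y_i)$.

We use two classical inequalities, due to Gill [9, Theorem 3.2.1] and Wellner [27]. For $x\ge1$,
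$$\mathbb P\Big(\sup_{s\le Y_{(n)}}\frac{\widehat S(s)}{\bar F(s)}>x\Big)\le\frac1x,\qquad\mathbb P\Big(\sup_{s\le Y_{(n)}}\frac{n\bar F(s)\bar G(s)}{R(s)}>x\Big)\le xe^{1-x}.$$
Multiplying the two ratios, as in [28], gives
$$\Gamma:=\sup_{s\le Y_{(n)}}nW(s)\bar G(s)=O_P(1). \tag{10}$$

**Lemma B.1.** *For $1\le j\le ng(1)$, we have $\tilde\rho_j=O_P(\omega(j/n))$, uniformly in $j$.*

**Proof.** Let $s\le Y_{(n)}$. The records with $Y_i<s$ have total weight $1-\widehat S(s-)$, and each has weight at most $W(s)$. Hence $\tilde\rho_j\le(R(s)+j)W(s)$.

Choose $t$ with $\bar F(t)=\omega(j/n)$, and take $s=t\wedge Y_{(n)}$. Then
$$\tilde\rho_j\le\Gamma\cdot\frac{R(t)+2j}{n\bar G(t)}.$$
The fraction has expectation at most $\bar F(t)+2j/\{ng(\bar F(t))\}=3\omega(j/n)$. ∎

The first part of the next lemma goes back to [16]. The proof uses Efron's redistribution algorithm [8] and the censoring martingale, as in [20].

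**Lemma B.2.** *Let $f_i=f(X_i,T_i)$, where the real function $f$ may depend on $n$ and on the distribution.*

*(i) If $f\ge0$, then $\mathbb E\sum_i\tilde w_if_i\le\mathbb Ef_1$.*

*(ii) If $s_f^2=\mathbb E[f_1^2/\bar G(T_1)]<\infty$, then $\sum_i\tilde w_if_i-\mathbb Ef_1=O_P(s_f/\sqrt n)$.*

**Proof.** Condition on all the $(X_i,T_i)$. Let $\Lambda=-\log\bar G$ and $N_j(t)=1_{\{C_j\le t,\,C_j<T_j\}}$. The processes $M_j(t)=N_j(t)-\Lambda(t\wedge Y_j)$ are orthogonal martingales. Let $\bar f(s)$ be the average of the $f_i$ over the records at risk at time $s$.

Give each record mass $1/n$. When a record is censored, share its mass equally among the others at risk, and discard it if there are none. The final masses are the $\tilde w_i$. Adding up the changes in the weighted sum, we get
$$\sum_i\tilde w_if_i=\frac1n\sum_if_i-\sum_j\int1_{\{R\ge2\}}\frac{RW}{R-1}(f_j-\bar f)\,dN_j-\sum_j\int1_{\{R=1\}}Wf_j\,dN_j. \tag{11}$$

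The differences $f_j-\bar f$ sum to zero over the records at risk. We can therefore replace $dN_j$ by $dM_j$ in the middle term. Its integrands are predictable and, given the conditioning, bounded, so this term has conditional mean zero. The last sum is nonnegative when $f\ge0$. This proves (i).

For (ii), insert the predictable indicator $1_{\{nW\bar G\le x\}}$ in both integrals. This changes nothing on $\{\Gamma\le x\}$. Note that
$$\mathbb E\Big[\int1_{\{Y_j\ge s\}}\bar G(s)^{-2}d\Lambda(s)\,\Big|\,X_j,T_j\Big]=\frac1{\bar G(T_j)}-1.$$
We have $R/(R-1)\le2$, and $\sum(f_j-\bar f)^2\le\sum f_j^2$ over the records at risk. Hence the modified middle term has second moment at most $4x^2s_f^2/n$. The modified last term contains at most one jump, so its second moment is at most $x^2s_f^2/n$. The first term has variance at most $s_f^2/n$. Chebyshev's inequality and (10) give (ii). ∎

**Lemma B.3.** *With $\eta=\omega(1/n)$, we have*
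$$\sum_i\tilde w_iX_iX_i^\top=\Sigma_X+o_P(1),\qquad\|\widehat\beta^s-\beta\|=O_P\big(\sigma_n/\sqrt n+\eta^{1-1/q}\big)=o_P(1).$$

**Proof.** The variables $U_i=\bar F(T_i)$ are uniform, and $\bar G(T_i)\ge g(U_i)$. Split each weighted sum according to whether $U_i\ge\eta$. Apply Lemma B.2(ii) to the part with $U_i\ge\eta$, and Lemma B.2(i) to the absolute values in the other part.

Since $ng(\eta)=1/\eta$, the error in each entry of the matrix is $O_P(\sqrt\eta+\eta)=o_P(1)$. Next, Hölder's inequality gives
$$\mathbb E\big[\xi_1^21_{\{U_1\ge\eta\}}/g(U_1)\big]\le K^2\sigma_n^2,\qquad\mathbb E\big[|\xi_1|1_{\{U_1<\eta\}}\big]\le K\eta^{1-1/q}.$$
As $\mathbb E[X_1\xi_1]=0$, it follows that $\sum_i\tilde w_iX_i\xi_i=O_P(\sigma_n/\sqrt n+\eta^{1-1/q})$. The normal equations yield the rate. It tends to zero because $\sigma_n^2/n\le1/\{ng(\eta)\}=\eta$. ∎

## Appendix C: Proofs of the estimation results

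### C.1. Proof of Theorem 3.1

The map $V$ in (7) is Lipschitz and is the gradient of a strongly convex function. It is therefore a bi-Lipschitz bijection of $\mathbb R^p$, and $\widehat\beta=V^{-1}(\lambda\widehat\rho Z)$. By a change of variables, $\widehat\beta$ has density
$$f_S(b)=c_p\,\frac{(\lambda\widehat\rho)^p\det A(b)}{L(b)^{2p}},\qquad L(b)=\lambda\widehat\rho+\|V(b)\|, \tag{12}$$
where $c_p$ depends only on $p$.

Let $S'$ differ from $S$ in one record, and mark its quantities with primes. Append the $m$ fictitious records to both samples. Both weight vectors then sum to one, and their largest entries are $\widehat\rho/m$ and $\widehat\rho'/m$. By Theorem 2.1, they share a mass $1-\Delta$ on the unchanged records, where
$$\Delta\le(\widehat\rho\wedge\widehat\rho')/m.$$
We now compare the three factors of (12).

*Scale.* We have $|\widehat\rho'-\widehat\rho|\le\Delta$, so that $\widehat\rho'\le(1+1/m)\widehat\rho$.

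*Jacobian.* The matrix $A(b)-\nabla e(b)$ is a weighted average of matrices lying between $0$ and $I_p$. These are $x_ix_i^\top1_{\{|y_i-x_i^\top b|<\lambda\}}$ for a real record and $I_p$ for a fictitious one. Hence, for almost every $b$,
$$A'\preceq A+\Delta I_p\preceq(1+1/m)A,$$
which gives $\det A'\le(1+1/m)^p\det A$.

*Denominator.* If $\|b\|\ge2\lambda$, then
$$\frac{b^\top V'(b)}{\|b\|}\ge-\lambda+\widehat\rho'\|b\|+\|b\|-\lambda\ge\widehat\rho'\|b\|.$$
Thus $\widehat\rho'\|b\|\le(2\lambda\widehat\rho')\vee\|V'(b)\|\le2L'(b)$ for every $b$. Each real record contributes to $V$ its weight times a vector of norm at most $\lambda$. The unshared masses of the real records in the two samples add up to $2\Delta-|\widehat\rho-\widehat\rho'|$. Therefore
$$|L(b)-L'(b)|\le2\lambda\Delta+\|b\|\Delta\le\frac{2\lambda\widehat\rho'+\widehat\rho'\|b\|}m\le\frac4mL'(b).$$

Combining the three bounds, we obtain
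$$f_{S'}/f_S\le(1+1/m)^{2p}(1+4/m)^{2p}\le e^{10p/m}$$
almost everywhere. ∎

### C.2. Proof of Theorem 3.2

Add to $\tilde S$ a set of $m$ censored records placed before all the others. By (3), this leaves the weights $\tilde w_i$ unchanged. Add to $S$ its $m$ fictitious records.

The two enlarged samples differ in at most $k+m$ records. By Theorem 2.1, $v$ and $\tilde w$ share a mass of at least $1-\tilde\rho$ on the unchanged real records, where $\tilde\rho=\tilde\rho_{k+m}$. In particular, $\widehat\rho\le\tilde\rho$.

Put $\Psi(b)=-\sum_i\tilde w_iX_i\psi_\lambda(Y_i-X_i^\top b)$. For $\|b\|\le\lambda$, we have $e(b)=0$, and every record, real or fictitious, contributes its weight times a vector of norm at most $\lambda$. Hence
$$\|V(b)-\Psi(b)\|\le2\lambda\tilde\rho.$$
The normal equations of $\widehat\beta^s$ give $\|\Psi(\widehat\beta^s)\|\le\sum_i\tilde w_i(|\tilde\xi_i|-\lambda)_+$.

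Let $\|z\|\le\lambda/2$, so that $\|\widehat\beta^s+z\|\le\lambda$. The function $\psi_\lambda$ is nondecreasing and equals the identity on $[-\lambda,\lambda]$. It follows that
$$z^\top\{\Psi(\widehat\beta^s+z)-\Psi(\widehat\beta^s)\}\ge\kappa\|z\|^2.$$
These bounds together give
$$z^\top\{V(\widehat\beta^s+z)-\lambda\widehat\rho Z\}\ge\|z\|(\kappa\|z\|-D).$$
The profiled criterion therefore has a positive outward derivative on every sphere centred at $\widehat\beta^s$ with radius in $(D/\kappa,\lambda/2]$. By convexity, its minimizer lies inside each of these spheres. ∎

### C.3. Proof of Theorems 3.3 and 3.5

In both theorems, $\lambda\to\infty$ and $u_n\to0$. By Lemma B.3, with probability tending to one, $\|\widehat\beta^s-\beta\|\le\lambda/4$ and $\|\widehat\beta^s\|\le\lambda/2$. On this event, every uncensored record satisfies
$$1_{\{|\tilde\xi_i|>\lambda/2\}}\le1_{\{|\xi_i|>\lambda/4\}},\qquad(|\tilde\xi_i|-\lambda)_+\le|\xi_i|1_{\{|\xi_i|>\lambda/4\}}.$$
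By the first inequality and Lemmas B.2(i) and B.3, we have $\kappa\ge\kappa_0/2$ with probability tending to one.

Since $k+m\le11p\,nu_n$, the second inequality and Lemmas B.1 and B.2(i) give
$$D=O_P\Big(\mathbb E\big[|\xi_1|1_{\{|\xi_1|>\lambda/4\}}\big]+\lambda\,\omega(u_n)\Big). \tag{13}$$
In particular $D/\lambda=o_P(1)$, so Theorem 3.2 applies, and $\|\widehat\beta-\widehat\beta^s\|$ obeys the same bound.

The expectation in (13) is $O(\lambda^{1-q})$ uniformly over $\mathcal P$. The choice $\lambda=\omega(u_n)^{-1/q}$ gives the first claim of Theorem 3.3. The second follows from Lemma B.3, because $1/n\le u_n$.

For a fixed distribution, the expectation is $o(\lambda^{1-q})$ by dominated convergence. With $\lambda=n^{1/(2q-2)}$, this is $o(n^{-1/2})$. The hypothesis of Theorem 3.5 means that $\omega(u_n)=o(n^{-q/(2q-2)})$, so $\lambda\omega(u_n)=o(n^{-1/2})$ as well. ∎

### C.4. Proof of Theorem 3.4

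We use Le Cam's two-point argument. Suppose that the laws of $\check\beta$ in two scenarios are within $1/4$ in total variation. Then, in one of them, the error is at least half the distance between the two parameters with probability at least $3/8$. We construct one such pair for each term of $r_n$.

#### C.4.1. The reference distribution

Let $\eta=\omega(1/n)$ and $g_n(s)=g(s\vee\eta)$. Let $\phi$ be the positive multiple of $g_n^{-1/(q-2)}$ for which $\int_0^1\phi^q=1$. Then $\phi$ is nonincreasing and $\int_0^1\phi^2/g_n=\sigma_n^2$. Define
$$c_0=\frac1{2(q+1)\sqrt p},\qquad Q(s)=c_0\int_s^1\frac{\phi(t)}t\,dt.$$

Let $T=Q(U)$ with $U$ uniform on $(0,1)$, so that $\bar F(Q(s))=s$. By the dual form of Hardy's inequality, $(\mathbb ET^q)^{1/q}\le c_0q$.

Let $X$ be uniform on the canonical basis of $\mathbb R^p$. Let $\bar G=g(\bar F)$ on $[0,\infty)$, with any remaining mass of $C$ spread uniformly on $(-1,0)$. Take $X$, $T$ and $C$ independent.

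With this design, $\Sigma_X=I_p/p$, $\beta=(\mathbb ET)(1,\dots,1)^\top$ and $\xi=T-\mathbb ET$. Assumption 3.1(ii) therefore holds whenever $(\mathbb E|T|^q)^{1/q}\le c_0(q+1)$. This bound is satisfied by the reference distribution and by both alternatives below.

#### C.4.2. The sampling term

Put $\theta=\phi/(2\sqrt n\,\sigma_ng_n)$. This function is nonincreasing and constant on $(0,\eta]$, and $\int_0^1\theta^2g_n=1/(4n)$. Since $\eta g(\eta)=1/n$, it follows that $\theta\le1/2$.

Multiply the hazard of $T$ at time $Q(s)$ by $1+\theta(s)$. The resulting variable $T'$ has survival function
$$\bar F'(Q(s))=s\exp\Big(-\int_s^1\frac{\theta(t)}t\,dt\Big)\le s,$$
so the new distribution belongs to $\mathcal P$. The Kullback–Leibler divergence of the reference law of the clean sample with respect to the new one is
$$n\int_0^1\{\theta-\log(1+\theta)\}\,g\le\frac n2\int_0^1\theta^2g_n=\frac18.$$
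By Pinsker's inequality, the total variation distance is at most $1/4$.

For $s\le1/2$, we have $\int_s^1\theta(t)t^{-1}dt\ge\theta(2s)\log2$. Since $1-2^{-x}\ge x/2$ on $[0,1]$,
$$\mathbb ET-\mathbb ET'=c_0\int_0^1\phi(s)\Big\{1-e^{-\int_s^1\theta(t)t^{-1}dt}\Big\}ds\ge\frac{c_0}2\int_0^{1/2}\phi(2s)\theta(2s)\,ds=\frac{c_0\sigma_n}{8\sqrt n}.$$

#### C.4.3. The term due to outliers and privacy

Let $\zeta=\omega(u_n/8)\ge\omega(u_n)/8$. Apply the strictly increasing map
$$\chi(t)=t+c_0\zeta^{-1/q}1_{\{t>Q(\zeta)\}}$$
to both $T$ and $C$. This preserves Assumption 3.1(iii) and increases the $L^q$-norm of $T$ by at most $c_0$. The new distribution therefore belongs to $\mathcal P$, and
$$\mathbb E\chi(T)-\mathbb ET=c_0\zeta^{1-1/q}\ge\frac{c_0}8\,\omega(u_n)^{1-1/q}.$$

Under this coupling, the two clean samples differ only in the $N$ records with $Y_i>Q(\zeta)$. Moreover,
$$\mathbb EN=n\zeta g(\zeta)=\frac{k+1/\varepsilon}8\le\frac{k\vee(1/\varepsilon)}4.$$

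If $k\ge1/\varepsilon$, contaminate the second sample by undoing $\chi$ whenever $N\le k$. By Markov's inequality, the two observed samples coincide with probability at least $3/4$.

If $k<1/\varepsilon$, replace no record. Privacy implies that changing one record moves the law of $\check\beta$ by at most $1-e^{-\varepsilon}\le\varepsilon$ in total variation. The two laws of $\check\beta$ are therefore within $\varepsilon\,\mathbb EN\le1/4$, as in [2].

#### C.4.4. End of the proof

In each pair, the distance between the parameters is $\sqrt p$ times the difference of the means. One of the two terms of $r_n$ is at least $r_n/2$. For the corresponding pair, half of this distance is at least
$$\frac{c_0\sqrt p}{32}\,r_n=\frac{r_n}{64(q+1)}.$$
This completes the proof. ∎
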